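# Mechanistic Interaction without Superadditivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berzuini and Dawid showed that superadditivity of risks implies stochastic mechanistic interaction, even relative to an unobserved context. We ask whether anything else in a table of risks does. Consider factors with positive effects, and a null hypothesis forbidding interaction within specified pairs. We show that superadditivity exhausts the evidence exactly when the pairs are those joining one factor to each of the others. In every other case there are further tests, and the stochastic and deterministic notions of interaction have different observable consequences. For three binary factors we find all the tests. One of them can establish interaction between two factors whose risks are strictly subadditive at both levels of the third. When two of the three factors have many levels, recognising the tables compatible with the null hypothesis is NP-hard. Finally, we determine how far a subadditive table can lie from these tables. The sharp bound is about 0.143 in absolute risk, and is of second order for a rare outcome.

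## 1 Introduction

Suppose that two exposures, $A$ and $B$, each raise the probability of an outcome event $Y=1$, and that we wish to know whether they reinforce one another at the level of mechanism. Berzuini and Dawid (2016), hereafter BD, give this question a probabilistic meaning. The exposures *interfere* if, in some context, raising both reduces the probability of escaping the event by more than a noisy OR model would predict.

The context may include unobserved variables, so this definition cannot be checked directly. Let $R_{ab}$ be the observed risk at levels $(a,b)$ of the dichotomised exposures. BD prove that, under suitable causal conditions, interference follows from

*Superadditivity:*
$$R_{11}-R_{10}-R_{01}+R_{00}>0. \tag{1}$$

The definition is multiplicative, but the test is additive. Is this all that survives averaging over an unobserved context, or can a table of risks prove interference while showing no superadditivity at all?

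With two factors it cannot. But BD also consider interaction between the direct effects of $A$ and $B$ when a third factor $F$ is controlled, and there the answer changes. Suppose that $F$ is binary and also has a positive effect. Write
$$d_f=R_{10f}+R_{01f}-R_{00f}-R_{11f},\qquad \Delta_{ab}=R_{ab1}-R_{ab0}.$$
Absence of superadditivity means $d_0,d_1\ge0$. We shall show that $A$ and $B$ must nevertheless interfere if
$$\Delta_{11}-\Delta_{10}-\Delta_{01}>\sqrt{(1-R_{111})\,d_1}, \tag{2}$$
and that (1) and (2) together exhaust the evidence in the table.

Sections 2 and 3 set up the problem for any number of factors. Section 4 classifies the null hypotheses for which superadditivity is a complete test. Section 5 gives the complete tests for three binary factors, and shows that the problem is intractable for three ordered factors. Section 6 finds the largest discrepancy that superadditivity can miss. Examples follow in Section 7, and earlier work is discussed in Section 8.

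## 2 Assumptions and notation

We use the framework of BD, with causal factors $X=(X_1,\dots,X_n)$, a binary outcome $Y$ and context variables $W$. When $n=3$ we call the factors $A,B,F$. The regime indicator $\sigma$ equals $x$ when $X$ is set to $x$ by intervention, and $\emptyset$ under observation. Put
$$\pi_w(x)=P(Y=0\mid W=w,\ \sigma=x).$$
Vectors are ordered coordinatewise, with minimum $x\wedge y$ and maximum $x\vee y$. For a binary vector, $|x|$ is the number of ones, and $e_i$ is the $i$th unit vector.

### 2.1 Structural conditions

**Condition 1.** Each factor takes values in an ordered subset of the real line.

**Condition 2.** Each factor has a positive effect: for every $w$, the function $\pi_w$ is non-increasing in each argument.

We observe $X_i$ through a *recorded level* $\alpha_i\in\{0,\dots,m_i\}$, where $m_i\geq1$ and $\alpha_i$ is a non-decreasing function of $X_i$. This covers both exactly recorded discrete factors and grouped continuous ones. The elements of $\mathcal X=\prod_i\{0,\dots,m_i\}$ are *cells*, and a *table* is a function from $\mathcal X$ to $[0,1]$.

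## 3 No mechanistic interaction

### 3.1 Interval null hypotheses

Let $G$ be a graph whose vertices are the $n$ factors. Two incomparable vectors $x,y$ span a *$G$-rectangle* if they differ in exactly two coordinates, and those coordinates are joined in $G$.

**Definition 3.1.** The null hypothesis $H_G$ states that, for every $w$, the function $\pi=\pi_w$ satisfies
$$\pi(x)\,\pi(y)\le\pi(x\wedge y)\,\pi(x\vee y) \tag{3}$$
on every $G$-rectangle.

For two joined factors this is the interval null hypothesis of BD. For three factors and the single edge $AB$, its failure is their direct effects interaction, written $A*B\mid F\,[W]$ (BD, Definition 5.1). In general, $H_G$ says that no pair joined in $G$ interferes when the other factors are controlled.

### 3.2 Mixtures over contexts

Let $\mathcal N_G$ be the set of non-increasing tables satisfying (3) on every $G$-rectangle. We compare three compact convex sets:

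- $\mathcal K_G$, the convex hull of $\mathcal N_G$;
- $\mathcal D_G$, the convex hull of the *deterministic*, that is $\{0,1\}$-valued, members of $\mathcal N_G$;
- $\mathcal P_G$, the set of non-increasing tables $S$ such that, on every $G$-rectangle,
$$S(x)+S(y)\le S(x\wedge y)+S(x\vee y). \tag{4}$$

Inequality (4) says that the risks $R=1-S$ are not superadditive. We call the members of $\mathcal P_G$ *subadditive*. It suffices to check (4) on rectangles formed from adjacent levels.

**Lemma 3.1.**

(a) $\mathcal D_G\subseteq\mathcal K_G\subseteq\mathcal P_G$.

(b) If $S\in\mathcal P_G$ and $\kappa\ge0$, then $\exp\{-\kappa(1-S)\}\in\mathcal N_G$.

(c) A table that is a non-negative combination of members of $\mathcal N_G$ lies in $\mathcal K_G$. If those members are deterministic, it lies in $\mathcal D_G$.

(d) Let $S$ be a mixture, with positive weights, of non-increasing tables. Each component equals $0$ wherever $S$ does, and equals $1$ wherever $S$ does. It takes equal values at two comparable cells whenever $S$ does.

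**Proof.** For a $2\times2$ array put $d=\pi_{00}-\pi_{10}-\pi_{01}+\pi_{11}$. Expansion gives
$$
\begin{aligned}
\pi_{00}\pi_{11}-\pi_{10}\pi_{01}
&=\pi_{00}\,d-(\pi_{00}-\pi_{10})(\pi_{00}-\pi_{01})\\
&=\pi_{11}\,d-(\pi_{10}-\pi_{11})(\pi_{01}-\pi_{11}).
\end{aligned} \tag{5}
$$
By the first line, (3) and monotonicity give $d\ge0$ when $\pi_{00}>0$. If $\pi_{00}=0$ the array vanishes. Since (4) is linear, (a) follows.

Part (b) follows on taking logarithms. For (c), rescale each non-zero member to equal $1$ at the origin. The weights then sum to at most $1$, and the remaining weight can be put on the zero table. Part (d) holds because non-negative numbers with mean zero all vanish. $\square$

## 4 Observational identification

Write $W=(C,U)$, where $C$ is observed and $U$ need not be. We use the causal conditions of BD, stated for $n$ factors.

**Condition 3.** $Y\perp\!\!\!\perp\sigma\mid(X,W)$.

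**Condition 4.** $U\perp\!\!\!\perp(X,\sigma)\mid C$.

**Condition 5.** Either all factors are recorded exactly, or $X_1,\dots,X_n$ are mutually independent given $C$ in the observational regime.

Fix a stratum $C=c$ in which every cell has positive probability. The *observed table* is
$$S(x)=1-R(x)=P(Y=0\mid\alpha=x,\ C=c,\ \sigma=\emptyset).$$

### 4.1 Compatible tables

**Theorem 4.1.** Under Conditions 1–5, $H_G$ implies $S\in\mathcal K_G$. Conversely, every member of $\mathcal K_G$ is the observed table of a model satisfying these conditions and $H_G$. If $Y$ is also required to be a function of $(X,W)$, both statements hold with $\mathcal D_G$ in place of $\mathcal K_G$.

**Proof.** Draw $U$ from its distribution given $C=c$. Independently for each $i$ and $k$, draw $\xi_{ik}$ from the observational distribution of $X_i$ given $\alpha_i=k$ and $C=c$. Then $\xi_{i0}<\xi_{i1}<\cdots$, so under $H_G$ the random table
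$$x\longmapsto\pi_{cU}(\xi_{1x_1},\dots,\xi_{nx_n})$$
belongs to $\mathcal N_G$. By Conditions 4 and 5, $(U,\xi_{1x_1},\dots,\xi_{nx_n})$ has the distribution of $(U,X)$ given $\alpha=x$ and $C=c$. By Condition 3, the expectation of the random table is therefore $S$. Hence $S\in\mathcal K_G$.

Conversely, write $S$ as a finite mixture of members of $\mathcal N_G$. Let $U$ select a component independently of $(X,\sigma)$. In every regime, let the probability of $Y=0$ given $(X,U)$ be the value of that component at $\alpha$. Any distribution of $X$ satisfying Condition 5 and giving each cell positive probability completes the model.

Both arguments preserve determinism. $\square$

**Comment.** Thus $S\notin\mathcal K_G$ is exactly the condition under which the table proves interference whatever the unobserved context may be. With Lemma 3.1(a), the theorem recovers the superadditivity test of BD, without their uniform positivity condition.

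### 4.2 Main theorem

Call $G$ a *star* if one vertex is joined to all the other $n-1$ vertices and there are no further edges.

**Theorem 4.2.** Let $G$ have at least one edge, and let the numbers of levels be arbitrary. If $G$ is a star, then
$$\mathcal D_G=\mathcal K_G=\mathcal P_G.$$
Otherwise
$$\mathcal D_G\subsetneq\mathcal K_G\subsetneq\mathcal P_G.$$

**Proof.** *Step 1: stars.* Let $X_1$ be the centre, and write cells as $(a,z)$. For $S\in\mathcal P_G$ set $g_k(z)=S(k,z)-S(k+1,z)$, where $S(m_1+1,z)=0$. By monotonicity and (4), each $g_k$ is non-negative and non-increasing. It is therefore a non-negative combination of non-increasing indicator functions $1_E(z)$, namely those of its upper level sets. Now
$$S(a,z)=\sum_k1\{a\le k\}\,g_k(z),$$
and each table $1\{a\le k\}1_E(z)$ satisfies (3) with equality. So $S\in\mathcal D_G$.

*Step 2: if $G$ is not a star, then $\mathcal K_G\ne\mathcal P_G$.* The graph has an induced subgraph that is an edge together with an isolated vertex, a triangle, or a four-cycle. Indeed, if the first is absent, then being equal or non-adjacent is an equivalence relation, so $G$ is complete multipartite. If the second is also absent there are exactly two parts. If the third is absent too, one part is a single vertex, and $G$ is a star.

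For each of the three subgraphs we give a subadditive table on binary factors, and show that it cannot be a mixture of components $\pi$ satisfying the null hypothesis. We use Lemma 3.1(d) throughout.

*Edge $AB$ and isolated vertex $F$.* Put $S_{000}=S_{001}=1$, $S_{111}=0$, and $S=1/2$ elsewhere. This table is subadditive. Consecutive cells in the list
$$101,\quad100,\quad110,\quad010,\quad011$$
are comparable, so $\pi_{101}=\pi_{011}$. But $\pi_{101}\pi_{011}\le\pi_{001}\pi_{111}=0$. Every component therefore vanishes at $101$, contradicting $S_{101}=1/2$.

*Triangle.* Put $S(x)=1,\frac12,0,0$ for $|x|=0,1,2,3$. This table is subadditive. By (3), at most one of the three numbers $\pi(e_i)$ is positive. Their sum is thus at most $1$, whereas its mean is $3/2$.

*Four-cycle.* Write cells as $(x,y)$ with $x,y\in\{0,1\}^2$, each coordinate of $x$ being joined to each coordinate of $y$. Take the table

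| $x\backslash y$ | 00 | 10 | 01 | 11 |
|---|---|---|---|---|
| 00 | 1 | 1/2 | 1/2 | 0 |
| 10 | 1/2 | 1/2 | 1/2 | 0 |
| 01 | 1/2 | 1/2 | 0 | 0 |
| 11 | 0 | 0 | 0 | 0 |

On a rectangle meeting the last row or column, (4) reduces to monotonicity. Every other rectangle has lowest cell $(00,00)$, and the left side of (4) is then $1$. So the table is subadditive. Each component is constant along
$$(01,00),\ (01,10),\ (00,10),\ (10,10),\ (10,00),\ (10,01),\ (00,01).$$
The two end cells span a rectangle whose top cell is $(01,01)$, where $\pi$ vanishes. By (3) the constant is zero, again a contradiction.

Finally, let $I$ be the vertex set of the induced subgraph. Extend the chosen table to $\mathcal X$ by evaluating it at $(\min\{x_i,1\})_{i\in I}$. The extension lies in $\mathcal P_G$. It does not lie in $\mathcal K_G$, since a mixture representation would restrict to one of the original table.

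*Step 3: if $\mathcal D_G=\mathcal K_G$, then $\mathcal K_G=\mathcal P_G$.* Take $S\in\mathcal P_G$ and let $\top$ be the largest cell. By Lemma 3.1(b), the table $\pi_\kappa=\exp\{-\kappa(1-S)\}$ lies in $\mathcal K_G=\mathcal D_G$. The only deterministic non-increasing table that is non-zero at $\top$ is the constant $1$. Hence $\pi_\kappa-\pi_\kappa(\top)$ belongs to the cone generated by the deterministic members of $\mathcal N_G$.

This cone is finitely generated, and so closed. Dividing by $\kappa$ and letting $\kappa\downarrow0$ shows that it contains $S-S(\top)$, and hence $S$. By Lemma 3.1(c), $S\in\mathcal D_G$. Together with Step 2, this completes the proof. $\square$

## 5 Interaction among three factors

With three factors, a graph with two edges is a star. Theorem 4.2 leaves two hypotheses to be studied, the single edge and the triangle. For a table on $\{0,1\}^3$ write
$$s=S_{111},\qquad d_f=S_{00f}-S_{10f}-S_{01f}+S_{11f},$$
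$$\Delta_{ab}=S_{ab0}-S_{ab1},\qquad V=\Delta_{11}-\Delta_{10}-\Delta_{01},$$
in agreement with Section 1. These are linear functions of the table, and
$$d_0-d_1=\Delta_{00}+V. \tag{6}$$

### 5.1 One specified pair

**Theorem 5.1.** Let $G$ have the single edge $AB$, and let $S$ be a non-increasing table on $\{0,1\}^3$. Then:

(a) $S\in\mathcal K_G$ if and only if $d_0\ge0$, $d_1\ge0$ and $V\le\sqrt{s\,d_1}$;

(b) $S\in\mathcal D_G$ if and only if $d_0\ge0$, $d_1\ge0$ and $V\le0$.

**Proof.** *Necessity.* We have $V=(S_{101}-S_{111})-(S_{100}-S_{110})-\Delta_{01}$, and likewise with $A$ and $B$ interchanged. Monotonicity alone therefore gives
$$V\le S_{101}-S_{111},\qquad V\le S_{011}-S_{111}. \tag{7}$$
If $S\in\mathcal N_G$, the second line of (5) shows that the product of the two right sides is at most $sd_1$. Hence $V\le\sqrt{sd_1}$. This inequality passes to mixtures, because the geometric mean is concave. A deterministic non-increasing table either has $s=0$ or is constant, so in the deterministic case $V\le0$. Lemma 3.1(a) gives $d_0,d_1\geq0$.

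*Sufficiency in (b).* For each $f$, define a random set $E_f$ of pairs $(a,b)$ as follows.

| $E_f$ | $\emptyset$ | $\{00\}$ | $\{00,10\}$ | $\{00,01\}$ | $\{0,1\}^2$ |
|---|---|---|---|---|---|
| probability | $1-S_{00f}$ | $d_f$ | $S_{10f}-S_{11f}$ | $S_{01f}-S_{11f}$ | $S_{11f}$ |

Then $P\{(a,b)\in E_f\}=S_{abf}$. Order the five sets by inclusion. The non-trivial upward closed families have probabilities
$$S_{11f},\quad S_{10f},\quad S_{01f},\quad S_{10f}+S_{01f}-S_{11f},\quad S_{00f}.$$
By monotonicity and $V\le0$, each is at least as large for $f=0$ as for $f=1$.

Strassen's (1965) theorem says that two distributions on a finite partially ordered set admit an ordered coupling whenever one gives at least as much probability as the other to every upward closed set. We may thus arrange that $E_0\supseteq E_1$. The table $1\{(a,b)\in E_f\}$ is then a deterministic member of $\mathcal N_G$, with expectation $S$.

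*Sufficiency in (a).* By (b) we may assume $V>0$, so that $s>0$. Put $r=V^2/s\le d_1$, and define
$$T_{000}=T_{001}=s+2V+r,\qquad T_{111}=s,\qquad T=s+V\ \text{ elsewhere}.$$
Since $s(s+2V+r)=(s+V)^2$, the function $T$ is a positive multiple of a member of $\mathcal N_G$.

Consider $S'=S-T$, and mark its contrasts with primes. Using (6),
$$S'_{111}=0,\qquad V'=0,\qquad d_1'=d_1-r\ge0,\qquad d_0'=d_1-r+\Delta_{00}\ge0.$$
We check that $S'$ is non-increasing. Its differences in $f$ are those of $S$, except that $\Delta'_{11}=\Delta_{10}+\Delta_{01}\ge0$. The differences $S'_{10f}-S'_{11f}$ and $S'_{01f}-S'_{11f}$ are those of $S$ when $f=0$, and are non-negative by (7) when $f=1$. The remaining differences in $a$ and $b$ are obtained from these by adding $d_f'$.

Hence $S'$ is a non-increasing table, and $S'\in\mathcal D_G$ by (b). Lemma 3.1(c) gives $S=S'+T\in\mathcal K_G$. $\square$

Combining this with Theorem 4.1 gives the test announced in the Introduction.

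**Corollary 1.** Assume Conditions 1–5, with $A,B,F$ binary or dichotomised. If $A$ and $B$ show no superadditivity at either level of $F$, but (2) holds, then $A*B\mid F\,[W]$. If (2) fails as well, the observed table is reproduced by a model without this interaction.

### 5.2 All three pairs

**Theorem 5.2.** Let $G$ be the triangle, and let $S$ be a non-increasing table on $\{0,1\}^3$. Assign the role of $F$ to a factor for which $d_1$ is smallest. Then $S\in\mathcal K_G$ if and only if $d_1\ge0$ and
$$
d_0\ \ge\ \max_{0\le\theta\le1/2}(2\theta d_1-\theta^2s)=
\begin{cases}
d_1^2/s,&2d_1<s,\\
d_1-s/4,&2d_1\ge s.
\end{cases} \tag{8}
$$
Also, $S\in\mathcal D_G$ if and only if $d_0\ge d_1\ge0$.

We first describe the members of $\mathcal N_G$. Let $J_y(x)=1\{x\le y\}$. Every function on the cube has a unique expansion $\sum_y\mu(y)J_y$. For $S$, the coefficients include
$$\mu(111)=s,\qquad\mu(110)=S_{110}-S_{111},\qquad\mu(001)=d_1,\qquad\mu(000)=d_0-d_1,$$
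and the others follow by symmetry. Thus any non-increasing function satisfying (4) for the triangle has
$$\mu(y)\ge0\quad(|y|=1,2),\qquad\mu(000)+\mu(e_i)\ge0\quad(i=1,2,3). \tag{9}$$

For $0<t\le1$ define
$$q_t(x)=t^{\min\{|x|,2\}}.$$
Both $J_y$ and $q_t$ belong to $\mathcal N_G$. The coefficients of $q_t$ at $|y|=0,1,2,3$ are
$$(1-t)(1-2t),\qquad t(1-t),\qquad0,\qquad t^2. \tag{10}$$

**Lemma 5.1.** For the triangle, every $\pi\in\mathcal N_G$ on $\{0,1\}^3$ has the form
$$\pi=\gamma q_t+\sum_y\gamma_yJ_y,\qquad\gamma,\gamma_y\ge0.$$
If $\pi_{111}=0$, then $\gamma=0$.

**Proof.** Suppose $\pi_{111}=0$. If all three $\pi(e_i)$ were positive, (3) would make $\pi$ positive at the cells with $|x|=2$, and then at $111$. So some $\pi(e_i)$ is zero, and for that $i$ we have $\mu(e_i)=0$. By (9), all coefficients of $\pi$ are non-negative.

Now suppose $\pi_{111}>0$. The coefficients $\nu$ of $\log\pi$ satisfy (9). Put $\kappa=\max\{0,-\nu(000)\}$ and $t=e^{-\kappa}$. The coefficients of $\log q_t$ at $|y|=0,1,2,3$ are $-\kappa,\kappa,0,-2\kappa$. Hence the coefficients $\nu'(y)$ of $\log(\pi/q_t)$ are non-negative for $y\ne111$, and
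$$\pi=e^{\nu'(111)}\,q_t\prod_{y\ne111}\left\{1+(e^{\nu'(y)}-1)J_y\right\}.$$
As $J_yJ_z=J_{y\wedge z}$, this is a non-negative combination of $q_t$ and the tables $q_tJ_y$ with $y\ne111$. The latter belong to $\mathcal N_G$, which is closed under products, and vanish at $111$. The first case applies to them. $\square$

**Proof of Theorem 5.2.** For $0\le\theta\le1/2$, consider the linear functional
$$L_\theta=d_0-2\theta d_1+\theta^2s=\mu(000)+(1-2\theta)\mu(001)+\theta^2\mu(111). \tag{11}$$
It is non-negative on every $J_y$, and by (10)
$$L_\theta(q_t)=(1-t-\theta t)^2. \tag{12}$$
By Lemma 5.1 it is non-negative on $\mathcal K_G$. This proves necessity of (8), and $d_1\geq0$ follows from Lemma 3.1(a).

For sufficiency, take $\theta=d_1/s$ if $2d_1<s$, and $\theta=1/2$ otherwise. Put $T=s(1+\theta)^2q_{1/(1+\theta)}$. Its coefficients at $|y|=0,1,2,3$ are
$$-s\theta(1-\theta),\qquad s\theta,\qquad0,\qquad s.$$
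Since $s\theta\le d_1=\min_i\mu(e_i)$, the coefficients of $S-T$ are non-negative away from $000$. Its coefficient at $000$ is $d_0-d_1+s\theta(1-\theta)$. In both cases this is the difference between the two sides of (8). Hence $S\in\mathcal K_G$ by Lemma 3.1(c).

Finally, a deterministic member of $\mathcal N_G$ either equals $J_{111}$ or vanishes at $111$. By Lemma 5.1, $\mathcal D_G$ therefore consists of the tables whose coefficients are all non-negative. For non-increasing $S$ this means $d_0\ge d_1\ge0$. $\square$

**Comment.** The quantity $d_0-d_1$ is the usual three-way additive interaction contrast of the risks. Taking $\theta=1/2$, we see that some pair of factors must interfere whenever this contrast is below $-(1-R_{111})/4$.

### 5.3 Ordered factors

Now let $A$ and $B$ have levels $0,\dots,m$, with $F$ still binary. A matrix is *completely positive* if it is a sum of matrices $zz^{\mathsf T}$ with entrywise non-negative vectors $z$. Let $\mathcal M$ be the set of symmetric $m\times m$ matrices with non-negative entries summing to $1$.

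**Theorem 5.3.** Let $G$ be the single edge $AB$ or the triangle. There is an explicit affine injection $M\mapsto S^M$ from $\mathcal M$ into $\mathcal P_G$ such that $S^M\in\mathcal K_G$ if and only if $M$ is completely positive.

**Proof.** Fix $t=3/4$. For $1\le k\le m$, let $h_k(a)$ equal $1$ when $a<k$ and $t$ when $a\ge k$. Put
$$Q(a,b)=\sum_{k,l}M_{kl}\,h_k(a)h_l(b),\qquad\ell(a)=Q(a,0)=Q(0,a).$$
Then $\ell(0)=1$, $\ell(m)=t$, $Q(m,m)=t^2$, and
$$Q(k-1,l-1)-Q(k,l-1)-Q(k-1,l)+Q(k,l)=(1-t)^2M_{kl}. \tag{13}$$
Define $S^M$ as follows.

| | $S^M(a,b,0)$ | $S^M(a,b,1)$ |
|---|---|---|
| single edge | $\ell(a\vee b)$ | $Q(a,b)$ |
| triangle | $Q(a,b)$ | $t\,\ell(a\vee b)$ |

The map is injective by (13).

*The table is subadditive.* The array $Q$ is non-increasing, and satisfies (4) by (13). For any non-increasing function $g$, the array $g(a\vee b)$ also satisfies (4), being a constant plus a non-negative combination of the arrays $1\{a\le k,\ b\le k\}$. Monotonicity in $f$ follows from
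$$t\,\ell(a\vee b)\le Q(a,b)\le\ell(a\vee b).$$
For the triangle, (4) holds for the pair $AF$ because
$$Q(a-1,b)-Q(a,b)\ \ge\ t\{\ell(a-1)-\ell(a)\}\ \ge\ t\{\ell((a-1)\vee b)-\ell(a\vee b)\}.$$
It holds for $BF$ by symmetry.

*Complete positivity is sufficient.* A completely positive member of $\mathcal M$ is a mixture of matrices $zz^{\mathsf T}$ with $z$ a probability vector. So it is enough to treat $M=zz^{\mathsf T}$, for which $Q(a,b)=\ell(a)\ell(b)$. This array satisfies (3). So does $\ell(a\vee b)$, by the preceding remark with $g=\log\ell$. For the triangle, the ratio $S^M(a,b,1)/S^M(a,b,0)=t/\ell(a\wedge b)$ is non-decreasing in $a$ and $b$, which is (3) for the other two pairs. Hence $S^M\in\mathcal N_G$.

*Complete positivity is necessary.* Write $S^M$ as a mixture, with positive weights, of components $\pi\in\mathcal N_G$, and let $\mathrm E$ denote the average over components. We use the following fact. A positive two-way array satisfying (3), with equality on its outermost rectangle, has product form. This holds because the outermost log cross-ratio is the sum of the non-negative log cross-ratios for adjacent levels, which must then all vanish.

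For the single edge, Lemma 3.1(d) shows that each component takes a common value $\lambda(a)$ along
$$(a,0,1),\ (a,0,0),\ (a,a,0),\ (0,a,0),\ (0,a,1),$$
and that $\lambda(0)=1$. By (3), $\pi(m,m,1)\ge\lambda(m)^2$. Therefore
$$t^2=\mathrm E\,\pi(m,m,1)\ge\mathrm E\{\lambda(m)^2\}\ge\{\mathrm E\,\lambda(m)\}^2=t^2.$$
So every component has $\lambda(m)=t$ and $\pi(m,m,1)=t^2$. By the fact above, $\pi(a,b,1)=\lambda(a)\lambda(b)$.

For the triangle, the restriction of $S^M$ to the corners $\{0,m\}^2\times\{0,1\}$ is $q_{3/4}$. By Lemma 5.1, the restriction of a component is $\gamma q_{t'}+\sum_y\gamma_yJ_y$. The coefficients of $q_{3/4}$ vanish at $|y|=2$, so $\gamma_y=0$ there. The functional $L_{1/3}$ vanishes at $q_{3/4}$, whichever factor plays the role of $F$, and hence vanishes at every component. By (11) and (12), all the other $\gamma_y$ are zero. Since $\pi(0,0,0)=1$ we get $\gamma=1$, and (12) then gives $t'=3/4$.

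The product fact now applies to the three faces through the origin. With $\lambda(a)=\pi(a,0,0)$ and $\lambda'(b)=\pi(0,b,0)$, it gives
$$\pi(a,b,0)=\lambda(a)\lambda'(b),\qquad\pi(a,0,1)=t\lambda(a),\qquad\pi(0,b,1)=t\lambda'(b).$$
Lemma 3.1(d), applied along $(a,0,1),(a,a,1),(0,a,1)$, yields $\lambda=\lambda'$.

In both cases, then, $Q(a,b)=\mathrm E\{\lambda(a)\lambda(b)\}$. By (13), $M=\mathrm E(zz^{\mathsf T})$, where $z_k=\{\lambda(k-1)-\lambda(k)\}/(1-t)\ge0$. $\square$

A set has a *semidefinite representation* if it is a linear image of the solution set of a linear matrix inequality.

**Corollary 2.** For either graph, deciding whether a rational subadditive $(m+1)\times(m+1)\times2$ table lies in $\mathcal K_G$ is NP-hard, with $m$ part of the input. For $m\ge5$, the set $\mathcal K_G$ has no semidefinite representation of any size.

**Proof.** Dickinson and Gijben (2014) prove that deciding complete positivity of a rational symmetric matrix is NP-hard, under Turing reductions. A matrix that is zero, or has a negative entry, is decided at once. Any other can be rescaled into $\mathcal M$, and $S^M$ is computable in polynomial time.

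Semidefinite representability is preserved by affine preimages, finite intersections and passage to the dual cone (Netzer and Plaumann, 2023). A representation of $\mathcal K_G$ would thus give one of the completely positive members of $\mathcal M$. It would then give one of their dual cone, the copositive $m\times m$ matrices. Bodirsky, Kummer and Thom (2022) prove that this cone has none for $m\ge5$. $\square$

## 6 How much superadditivity can miss

We return to arbitrary $n$, and measure the distance between tables by their largest cellwise difference. For $0<\rho\le1$ and $0<\varepsilon\le\rho$ put
$$g_\rho(\varepsilon)=\max_{0\le z\le1}\{1-\rho z-(1-\rho+\varepsilon)^z\}.$$
This function is continuous and non-increasing in $\varepsilon$. It has a positive limit at $0$, and vanishes at $\rho$. Let $\delta(\rho)$ be the unique solution of $g_\rho(\delta)=\delta$. Numerically, $\delta(1)\approx0.1434$ and $\delta(0.1)\approx0.0009$.

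**Theorem 6.1.** For every graph $G$ and all numbers of levels, a table in $\mathcal P_G$ whose risks are at most $\rho$ lies within distance $\delta(\rho)$ of $\mathcal K_G$. No smaller constant is valid for all $n$, even for complete graphs and binary factors. As $\rho\to0$,
$$\delta(\rho)=\left(\tfrac32-\sqrt2\right)\rho^2+O(\rho^3).$$

Sharpness rests on a multiplicative property of the null hypothesis that survives mixing. For a table on $\{0,1\}^n$, define
$$\Phi_S(\tau)=\sum_xS(x)\,(1-e^{-\tau})^{|x|}\,e^{-\tau(n-|x|)},\qquad\tau\ge0.$$
This is the probability of a negative outcome when each factor is switched on independently with probability $1-e^{-\tau}$.

**Lemma 6.1.** If $G$ is complete and $S\in\mathcal K_G$ is not identically zero, then $\log\Phi_S$ is convex.

**Proof.** Sums of log-convex functions are log-convex, so it suffices to treat a non-zero $\pi\in\mathcal N_G$.

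A function satisfying (3) for *all* $x,y$ is called MTP$_2$. We use two standard facts (Karlin and Rinott, 1980). A positive function is MTP$_2$ if it satisfies (3) in each pair of coordinates. The MTP$_2$ property is preserved by multiplying by non-negative functions of single coordinates, and by summing out coordinates.

By monotonicity, (3) and induction on $|x|$, the table $\pi$ is positive exactly on the cells supported in $\{i:\pi(e_i)>0\}$. It is MTP$_2$ on that subcube by the first fact. If $x$ or $y$ lies outside the subcube, (3) is trivial. So $\pi$ is MTP$_2$.

Let $\xi_i$ be independent binary variables with $P(\xi_i=0)=e^{-\tau_i}$, and put $\Psi(\tau_1,\dots,\tau_n)=\mathrm E\,\pi(\xi)>0$. As a function of $\tau_i$ alone, $\Psi$ is a non-negative combination of $1$ and $e^{-\tau_i}$. Hence $\partial_i^2\log\Psi\ge0$.

For $i\ne j$, let $\bar\pi_{ab}$ be the average of $\pi$ over the other coordinates of $\xi$, with coordinates $i,j$ fixed at $a,b$. Differentiating, and using (5) and the second fact, gives
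$$\Psi\,\partial_i\partial_j\Psi-\partial_i\Psi\,\partial_j\Psi=e^{-\tau_i-\tau_j}(\bar\pi_{00}\bar\pi_{11}-\bar\pi_{10}\bar\pi_{01})\ge0.$$
Every entry of the Hessian of $\log\Psi$ is thus non-negative, so $\log\Psi(\tau,\dots,\tau)$ is convex. $\square$

**Proof of Theorem 6.1.** Write $\delta=\delta(\rho)$. By Lemma 3.1(b), the table $\pi=(1-\rho+\delta)^{R/\rho}$ lies in $\mathcal N_G$. At a cell where $R=\rho z$,
$$\pi-S=(1-\rho+\delta)^z-1+\rho z.$$
This is convex in $z$, with values $0$ and $\delta$ at the ends of $[0,1]$, so it is at most $\delta$. It is at least $-g_\rho(\delta)=-\delta$. This proves the bound.

For sharpness take $n=k^2$ binary factors, the complete graph, and
$$S_k(x)=1-\rho\min\{|x|/k,\,1\}.$$
This is a non-increasing convex function of $|x|$, and so is subadditive. Suppose that, for some $0<\varepsilon<\delta$, every $S_k$ lies within $\varepsilon$ of a table $K_k\in\mathcal K_G$. Lemma 6.1 and $\Phi_{K_k}(0)\le1$ give $\Phi_{K_k}(z/k)\le\Phi_{K_k}(1/k)^z$ for $0\le z\le1$. Hence
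$$\Phi_{S_k}(z/k)-\varepsilon\le\{\Phi_{S_k}(1/k)+\varepsilon\}^z.$$
A binomial variable with parameters $k^2$ and $1-e^{-z/k}$, divided by $k$, tends to $z$ in probability. So $\Phi_{S_k}(z/k)\to1-\rho z$, and in the limit
$$1-\rho z-\varepsilon\le(1-\rho+\varepsilon)^z\qquad(0\le z\le1).$$
This says $g_\rho(\varepsilon)\le\varepsilon$, contradicting $g_\rho(\varepsilon)\ge g_\rho(\delta)=\delta>\varepsilon$.

For the expansion, Taylor's theorem first gives $\delta\le g_\rho(0+)=\rho^2/8+O(\rho^3)$. Writing $\delta=\beta\rho^2/2$ and expanding again, uniformly in $z$, we obtain
$$\beta=\max_{0\leq z\leq1}\{z(1-z)-\beta z\}+O(\rho)=(1-\beta)^2/4+O(\rho).$$
Since $\beta\le1/4+O(\rho)$, it follows that $\beta=3-2\sqrt2+O(\rho)$. $\square$

## 7 Examples

The following tables are constructed for illustration. We assume Conditions 1–5.

**Example 1.** A factorial experiment on three toxins gives these risks.

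| | $R_{00f}$ | $R_{10f}$ | $R_{01f}$ | $R_{11f}$ |
|---|---|---|---|---|
| $f=0$ | 0.05 | 0.45 | 0.45 | 0.50 |
| $f=1$ | 0.08 | 0.48 | 0.48 | 0.85 |

Here $d_0=0.35$ and $d_1=0.03$, so $A$ and $B$ are strictly subadditive in both rows. By Theorem 4.2, either row alone can be explained without interference. However, $V=0.29$, while $\sqrt{sd_1}\approx0.067$. Corollary 1 gives $A*B\mid F\,[W]$.

The conclusion survives errors of up to $0.02$ in every risk. Such errors leave $V\ge0.17$, $s\le0.17$ and $d_1\le0.11$, so either $d_1<0$ or (2) still holds.

Informally, the first row says that $A$ and $B$ are harmful in much the same contexts. Explaining the second row without interference would require them to be harmful in largely different contexts. Since $F$ has a positive effect and hardly changes the risk from $A$ alone or $B$ alone, both cannot be true.

**Example 2.** Suppose the risks with none, one, two and three of the factors present are $0.05$, $0.42$, $0.76$ and $0.80$. Every pair is strictly subadditive at both levels of the remaining factor, with $d_0=0.03$ and $d_1=0.30$. But $s=0.20$, so (8) would require $d_0\ge0.25$. Some pair must interfere, although the table contains no superadditivity anywhere.

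**Example 3.** Modify the bowling game of BD so that there are three players but only two lanes. Each factor records whether one player is given a ball. At most two balls are thrown, and each hits its pin independently with probability $1/4$. The probability that no pin falls is $q_{3/4}$, so no pair interferes.

Yet $d_0=1/16<3/16=d_1$. By Theorem 5.2, any finer context that makes the outcome deterministic, while preserving Conditions 1–5, must display interference. With only two factors, Theorem 4.2 shows that a table can never force such a disagreement between levels of description.

## 8 Related work

The definitions, the causal conditions and the sufficiency of superadditivity are due to BD, who extended their deterministic theory (Berzuini and Dawid, 2013). They mention higher-order interactions as a possible development. Our null hypotheses concern only their pairwise interactions, and the further factors serve as sources of evidence.

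The deterministic theory is well developed. For two binary factors, the equality $\mathcal D_G=\mathcal P_G$ is a familiar consequence of counting response types (Greenland and Poole, 1988), and Sjölander et al. (2014) derive bounds on the prevalence of interaction. The contrast $V$ is one of those used by VanderWeele and Robins (2008) to detect three-way sufficient cause interaction under monotonicity. VanderWeele and Richardson (2012) extend such tests to any number of causes. We include the descriptions of $\mathcal D_G$ for comparison and as steps in the proofs. Theorem 5.1 shows that the test $V>0$ is invalid for the stochastic null hypothesis, and that its threshold must be raised to exactly $\sqrt{sd_1}$.

VanderWeele and Robins (2012) study stochastic sufficient causes. Ramsahai (2013) relates probabilistic patterns of interdependence to convex polytopes, and is closest to us in method. Both use definitions different from that of BD. For the definition of BD, the compatible sets found in Section 5 are not polytopes, so no finite list of linear contrasts gives a complete test. We know of no earlier description of these sets.

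Several ingredients come from other subjects. The distinction between $\mathcal D_G$ and $\mathcal P_G$ for a complete graph is essentially that between totally monotone and 2-monotone capacities (Choquet, 1954). The exponent $\min\{|x|,2\}$ in $q_t$ corresponds to a classical extreme convex game (Shapley, 1971). The four-cycle table is the non-local box of Popescu and Rohrlich (1994), and a connection between Bell inequalities and causal interaction was made by Robins, VanderWeele and Gill (2015). Lemma 6.1 combines two known ideas. One is differentiation of a multilinear extension along positive directions (Calinescu et al., 2011). The other is the preservation of log-convex survival functions under mixing (Proschan, 1963).

## 9 Discussion

Superadditivity is a complete test of stochastic mechanistic interaction precisely when one factor is tested against all the others. These are also precisely the hypotheses for which assuming determinism makes no observable difference. Otherwise, some of the multiplicative structure of the noisy OR model remains visible after averaging over an arbitrary unobserved context.

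The additional evidence in Corollary 1 depends on $F$ having a positive effect in every context. Without that assumption, the two levels of $F$ can be explained separately, by independent parts of $U$. Superadditivity is then again complete for the pair $AB$.

Our criteria involve absolute risks, and so are suited to experiments and cohort studies. Theorem 6.1 limits what is lost by relying on superadditivity when the outcome is rare. If no risk exceeds ten per cent, any subadditive table can be made compatible with the null hypothesis by changing each risk by less than $0.001$.

The results concern population risks. A valid finite-sample test is obtained by rejecting $H_G$ when a simultaneous confidence region for the table misses $\mathcal K_G$. We have not studied the most powerful way to use the new inequalities, and an explicit description of $\mathcal K_G$ for every graph on four binary factors remains open.
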